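\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\order}{\mathcal{O}}
\newcommand{\otil}{\widetilde{\mathcal{O}}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Shift}{\textsf{Shift}}
\allowdisplaybreaks

\title{Decentralized Cooperative Reinforcement Learning\\ without Hierarchy or Common Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Members of a cooperative team may see neither the actions nor the reward samples of their teammates. Existing algorithms with $\sqrt T$ regret against the best joint policy avoid this situation. They need either a common reward sample, so that all agents can simulate one central learner, or observed actions, as in a leader--follower hierarchy. We show that neither is necessary. In our model any number of agents act simultaneously, and each sees only the state and her own noisy copy of the team reward. There is no communication or shared randomness. Each agent runs temporal-difference learning on state values and occasionally redraws her action when her returns fall short. For bandits this achieves the minimax regret $\otil(\sqrt{AT})$, where $A$ is the number of joint actions. For Markov decision processes (MDPs) with $S$ states, horizon $H$ and $T$ episodes, the regret is $\otil(H^2\sqrt{S(A+H)T})$. This matches the centralized lower bound in $S$, $A$ and $T$. It improves on the previous $T^{2/3}$ rate for this model and settles the open question of the optimal exponent. The regret remains of order $\sqrt T$ even if the agents know neither the number of their teammates nor how many actions those teammates have.
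\end{abstract}

\section{Introduction}\label{sec:intro}

A basic question in cooperative multi-agent reinforcement learning is whether agents who learn separately can find the best joint policy as quickly as a central controller. It goes back to the \emph{independent learners} of Claus and Boutilier \cite{CB}, who observe only their own actions and rewards. Such agents can settle on a poor equilibrium, because an optimal action may look bad until every teammate plays her part.

Fast rates have so far required extra information. If all agents see the same reward sample, they can run identical copies of a centralized algorithm \cite{BT,CJJ,XBC}. This \emph{common information} approach makes every agent keep statistics for all joint actions, and it breaks down when the reward samples differ. If actions are observed, they can carry signals \cite{CL,XBC}. Kao, Wei and Subramanian \cite{KWS} sought algorithms free of such protocols. They found one for a hierarchy in which a follower sees the leader's action before moving. Its regret in two-agent MDPs with a common reward is $\otil(\sqrt{H^7S^2AT})$, where $A$ counts joint actions.\footnote{$\otil(\cdot)$ hides powers of $\log(SAHT/\delta)$, where $\delta$ is the failure probability. Agents with one action can be ignored, so the number of agents $M$ is at most $\log_2A$. The theorems display all powers of $M$ and of the logarithm.} When neither actions nor rewards are shared, the best bound we know for MDPs is the $T^{2/3}$ bound of Xu, Bi and Chang \cite{XBC}. They leave open whether the optimal rate is $T^{2/3}$ or $\sqrt T$.

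In this paper we show that it is $\sqrt T$, and that simple independent learners attain it. The agents run the same rule with the same parameters, and agree on nothing else. They have no roles, no common seed and no common enumeration of the joint actions. No agent infers what another has played or stores anything indexed by actions. We assume no gaps, no uniqueness of the optimum and no reachability of states.

We first treat bandits. Each agent keeps an \emph{aspiration level}, which is her average reward plus a bonus. She redraws her action with a probability that is exponential in the evidence that this level is being missed. Our main lemma shows that private noise cannot steer the resulting random walk away from the optimum. The regret is $\otil(\sqrt{AT})$, which is optimal up to logarithms even for a central learner.

We then place one copy of the rule at every state of an MDP and feed it temporal-difference (TD) errors. The regret is $\otil(H^2\sqrt{S(A+H)T})$ for every $T$. When $A\ge H$, this is the rate of centralized Q-learning with Bernstein bonuses \cite{JABJ}, and it is a factor $\sqrt H$ above the lower bound. The tuning uses an upper bound on $A$. With no knowledge of the other agents, the regret is $\otil(H^4A\sqrt{ST})$. Table~\ref{tab} compares the results.

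\begin{table}[h]
\centering\small
\begin{tabular}{lllll}
\hline
 & Agents & Others' actions & Reward sample & Regret\\
\hline
\cite{KWS} & $2$ & follower sees leader's & common & $\sqrt{H^7S^2AT}$\\
\cite{XBC} & any & hidden & common & $\sqrt{H^5SAT}$\\
\cite{XBC} & any & observed & private & $\sqrt{H^5SAT}$\\
\cite{XBC} & any & hidden & private & $\mathrm{poly}(H)(SA)^{1/3}T^{2/3}$\\
Theorem~\ref{thm:mdp} & any & hidden & private & $\sqrt{H^4S(A+H)T}$\\
\hline
Lower bound \cite{DMKV} & \multicolumn{3}{l}{centralized learner} & $\sqrt{H^3SAT}$\\
\hline
\end{tabular}
\caption{Regret against the best joint policy over $T$ episodes, without logarithms.}\label{tab}
\end{table}

\paragraph{Related work.}
Distributed Q-learning \cite{LR} finds the team optimum in deterministic environments. For stochastic environments, Yongacoglu, Arslan and Y\"uksel \cite{YAY} give independent learners with asymptotic optimality guarantees; see also \cite{JL}. ``Win-stay, lose-shift'' rules with an evolving aspiration are classical in repeated games \cite{KMRV,CAS}. They and related rules \cite{MYP,Ch} have mainly been analyzed through stochastic stability, which does not give regret bounds. Our rule belongs to this family. For team bandits with private rewards, Chang, Jafarnia-Jahromi and Jain \cite{CJJ} use a common exploration schedule to obtain nearly logarithmic regret on a fixed instance. Appendix~\ref{app:related} discusses other models and credits the techniques we borrow.

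\section{Preliminaries}\label{sec:prelim}

We write $[n]=\{1,\dots,n\}$, and $f(I)=\sum_{k\in I}f_k$ for a sequence $(f_k)$ and an index set $I$. Intervals are sets of consecutive integers. There are $M$ agents. Agent $i$ has a finite action set $\mathcal A^i$ and a sampling distribution $\nu^i$ on it, uniform by default. Let $\mathcal A=\prod_i\mathcal A^i$, $A=|\mathcal A|$ and $\nu=\bigotimes_i\nu^i$.

\paragraph{Team bandits.}
In round $n\in[T]$ the agents simultaneously choose $a_n=(a_n^1,\dots,a_n^M)$. Agent $i$ then observes only a reward $r_n^i\in[0,1]$, whose mean given the past and $a_n$ is $\mu(a_n)$. The joint law of the $M$ rewards is otherwise arbitrary. In particular, they may be equal, independent, or differently distributed. With $\mu_*=\max_a\mu(a)$, the regret is $\Reg(T)=\sum_{n=1}^T(\mu_*-\mu(a_n))$.

\paragraph{Team MDPs.}
Episode $t\in[T]$ begins in an arbitrary state $s_{t,1}$ from a set of $S$ states. At step $h\in[H]$ all agents see $s_{t,h}$ and simultaneously choose $a_{t,h}\in\mathcal A$. Agent $i$ privately observes $r^i_{t,h}\in[0,1]$ with conditional mean $R_h(s_{t,h},a_{t,h})$. The next state has conditional law $P_h(\cdot|s_{t,h},a_{t,h})$. Both $R$ and $P$ are unknown. Let $V_h^\pi$ be the value function of a joint policy $\pi$. The optimal values satisfy $V_{*,H+1}=0$ and
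\[
V_{*,h}(s)=\max_aQ_{*,h}(s,a),\qquad Q_{*,h}(s,a)=R_h(s,a)+\E_{s'\sim P_h(\cdot|s,a)}[V_{*,h+1}(s')].
\]
If $\pi_t$ is the joint policy of episode $t$, then $\Reg(T)=\sum_{t=1}^T\big(V_{*,1}(s_{t,1})-V_1^{\pi_t}(s_{t,1})\big)$. A bandit is the case $S=H=1$.

\paragraph{Benchmark.}
A central learner can simulate any team. The single-agent lower bounds therefore apply: $\Omega(\sqrt{AT})$ for bandits and, under mild conditions on the parameters, $\Omega(\sqrt{H^3SAT})$ for MDPs \cite{DMKV}. Our upper bounds depend on the action sets only through the following condition.

\begin{assumption}\label{ass}
For some $\varepsilon\ge0$ and $L\ge1$, each set $G_h(s)=\{a:Q_{*,h}(s,a)\ge V_{*,h}(s)-\varepsilon\}$ satisfies $\nu(G_h(s))\ge1/L$.
\end{assumption}

With uniform sampling, \emph{every} instance satisfies it with $\varepsilon=0$ and $L=A$.

\paragraph{Parameters.}
The agents are given $\delta\in(0,1)$ and a guess $K\ge1$ of $L$, which may be wrong. They set
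\begin{equation}\label{eq:par}
\iota=\log_2\frac{16MHST}{\delta},\quad \Lambda=2M\iota,\quad \gamma=M\iota^2\sqrt{\frac{SK}{T}},\quad \theta=\frac{\Lambda\iota}{\gamma},\quad \Gamma=400M^2\iota^2K\theta .
\end{equation}
Thus $\iota\ge4+\log_2T$, $e^{-\iota}\le\delta/(16MHST)$, and
\begin{equation}\label{eq:size}
\Gamma S\iota=400\Lambda\gamma T=800M^2\iota^3\sqrt{SKT}.
\end{equation}
We assume $\gamma H\le1/2$ throughout. Otherwise $\Reg(T)\le HT\le2\gamma H^2T$, which already implies both of our theorems. The cost of a guess that is too small is measured by
\[
\rho=\I[L>K]\,\frac LK\,\Lambda H^2\gamma,
\]
which appears only in the analysis. The main case is $\varepsilon=\rho=0$.

\section{Learning Team Bandits}\label{sec:bandit}

An agent who receives low rewards cannot tell whose action is to blame, and our agents do not try. Each repeats her action while her rewards keep up with her aspiration, and otherwise sometimes redraws it. If all agents redrew at the same rate, the joint action would be a time-changed random walk with stationary law $\nu$. It would find a good joint action after about $L$ redraws per agent. It would then stay there for as long as the aspiration remained attainable.

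Private noise is the obstacle. Under a threshold test, borderline evidence makes some agents redraw and others stay, and who does which can depend on the current joint action. This can bias the walk away from the optimum. Even a constant bias per agent compounds to a factor exponential in $M$. We therefore use a test so smooth that all agents' redraw probabilities agree to within a factor $e^{1/M}$.

A \emph{block} is a dyadic interval $\{(j-1)2^\ell+1,\dots,j2^\ell\}\subseteq[T]$. There are fewer than $2T$ blocks, and each step lies in at most $\iota-3$ of them. Every interval in $[T]$ is a disjoint union of at most $2\iota$ blocks. For a block $I$ put $\theta_I=\min\{\theta,\Lambda H\sqrt{\iota|I|}\}$. Checking the two cases of the minimum gives
\begin{equation}\label{eq:theta}
2H\le\theta_I\le\Gamma,\qquad \sqrt{\iota|I|}\le\theta_I/\Lambda+\gamma|I| .
\end{equation}

The subroutine $\Shift$ holds one action of agent $i$, initially drawn from $\nu^i$. At its $n$-th step it receives a private \emph{shortfall} $z_n^i\in\mathbb R$ and a \emph{tolerance} $c_n\ge0$ that is the same for all agents. It computes
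\begin{equation}\label{eq:shift}
x^i(I)=\frac{z^i(I)}{\theta_I+c(I)},\qquad
p_n^i=\frac1{2\Lambda}\sum_{\text{blocks }I\text{ ending at }n}\min\big\{1,\ e^{\iota(x^i(I)-2)}\big\}.
\end{equation}
With probability $p_n^i$ it redraws the action from $\nu^i$, and otherwise it keeps the action. All coins are fresh and private. Note that $p^i_n\le1/(4M)$, and that two running sums per block length suffice to compute it. Algorithm~\ref{alg:bandit} combines $\Shift$ with a running-average aspiration.

\begin{algorithm}[t]
\caption{Aspiration Learning for Team Bandits (agent $i$)}\label{alg:bandit}
\begin{algorithmic}[1]
\State \textbf{define}: the parameters \eqref{eq:par} with $S=H=1$, and $c_n=2\Gamma/n+\Lambda\big(\gamma+\sqrt{2\iota/n}\big)$.
\State \textbf{initialize}: $v_1^i=2\Gamma$, and one copy of $\Shift$.
\For{$n=1,\dots,T$}
\State Play the action held by $\Shift$ and observe $r_n^i$.
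\State Set $z_n^i=v_n^i-r_n^i$ and pass $(z_n^i,c_n)$ to $\Shift$.
\State Set $v_{n+1}^i=v_n^i-\frac1n(z_n^i-2c_n)$.
\EndFor
\end{algorithmic}
\end{algorithm}

We state our two lemmas in a form that also covers MDPs. Consider any process in which the $M$ agents run $\Shift$ together for at most $T$ steps, and let $a_n$ be the joint action held at step $n$. The inputs, and whether another step takes place, may depend on the past in any way. Let $z_n^0$ be a \emph{reference} shortfall, determined before the coins of step $n$ are tossed. Define $x^0(I)$ and $p_n^0$ from it by \eqref{eq:shift}. Fix a set $G\subseteq\mathcal A$ with $\nu(G)\ge1/L$.

\begin{definition}
A block $I$ is an \emph{alarm} if $x^0(I)>2$. An interval $J$ of steps is \emph{regular} if
\begin{enumerate}
\item[(R1)] $|x^i(I)-x^0(I)|\le1/\Lambda$ for every agent $i$ and every block $I$ that ends in $J$;
\item[(R2)] $x^0(I)\le1$ for every block $I\subseteq J$ such that $a_k\in G$ for all $k\in I$.
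\end{enumerate}
\end{definition}

Thus on a regular interval the agents have similar evidence, and the actions in $G$ satisfy them. The key lemma bounds the length of their search.

\begin{lemma}\label{lem:search}
With probability at least $1-Te^{-\iota}$, every regular interval contains at most $184M^2\iota^2L$ alarms.
\end{lemma}

The second lemma is deterministic. It says that if searches are short whenever the aspiration is close to a level $u$ or below it, then the aspiration cannot fall through $u$.

\begin{lemma}\label{lem:barrier}
Let $1\ge\alpha_1\ge\alpha_2\ge\dots>0$, $u\le2H$, $N\le T$ and $v_1=2\Gamma$. Suppose that for all $n\le N$,
\[
v_{n+1}=v_n-\alpha_n(z_n^0-2c_n),\qquad z_n^0\le v_n,\qquad c_n\ge2\Gamma\alpha_n .
\]
Call step $n\le N$ \emph{low} if $v_n\le u+2\Gamma\alpha_n$. If every interval of low steps contains at most $184M^2\iota^2L$ alarms, then $v_n\ge u-\rho\sum_{k=1}^T\alpha_k$ for all $n\le N+1$.
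\end{lemma}

Both are proved in Appendix~\ref{app:proofs}. The regret bound for bandits follows quickly from them.

\begin{theorem}\label{thm:bandit}
Under Assumption~\ref{ass}, if all agents run Algorithm~\ref{alg:bandit}, then with probability at least $1-\delta$,
\[
\Reg(T)=\order\Big(M^2\iota^3\sqrt{KT}+\varepsilon T+\I[L>K]\,M^2\iota^4L\sqrt{T/K}\Big).
\]
In particular, $K=A$ gives $\Reg(T)=\otil(\sqrt{AT})$ on every instance.
\end{theorem}

\begin{proof}
Introduce a fictitious agent $0$ who takes no action, observes $r_n^0=\mu(a_n)$, and computes $v_n^0$ and $z_n^0$ as the others do. For $i=0,\dots,M$,
\begin{equation}\label{eq:avg}
v_{n+1}^i=\frac1n\sum_{k=1}^n(r_k^i+2c_k).
\end{equation}
Let $\xi_k^i=r_k^i-r_k^0$. By Lemma~\ref{lem:mart}(i), except with probability $3MTe^{-\iota}$, we have $|\xi^i(I)|\le\sqrt{\iota|I|}$ for every $i$ and every $I$ that is a block or of the form $[n]$. Then $|v_n^i-v_n^0|\le\sqrt{2\iota/n}$ by \eqref{eq:avg}. By \eqref{eq:theta}, every block satisfies
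\[
|z^i(I)-z^0(I)|\le\sqrt{\iota|I|}+\sum_{k\in I}\sqrt{2\iota/k}\le\frac{\theta_I+c(I)}{\Lambda}.
\]
Hence (R1) holds on all intervals.

Take $u=\mu_*-\varepsilon$, $G=\{a:\mu(a)\ge u\}$, $v_n=v_n^0$ and $\alpha_n=1/n$. At a low step with $a_k\in G$ we have $z_k^0\le2\Gamma/k\le c_k$. So every interval of low steps also satisfies (R2). Lemmas~\ref{lem:search} and \ref{lem:barrier} now give $v_{T+1}^0\ge\mu_*-\varepsilon-\rho\iota$, with total failure probability at most $4MTe^{-\iota}\le\delta$. By \eqref{eq:avg}, this inequality reads
\[
\Reg(T)\le2\sum_{n=1}^Tc_n+\varepsilon T+\rho\iota T .
\]
Finally, $\sum_nc_n\le2\Gamma\iota+\Lambda\gamma T+3\Lambda\sqrt{\iota T}$, and \eqref{eq:size} gives the stated bound.
\end{proof}

\subsection{Extensions}\label{sec:ext}

\paragraph{Unknown Teammates Case}
Adding or removing agents with a single action changes nothing, so $M$ may be any upper bound on the number of agents who have a choice. Take $M=\lceil\log_2(2T)\rceil$ and $K=1$. If this $M$ is valid, Theorem~\ref{thm:bandit} gives regret $\otil(A\sqrt T)$. If it is not, then $A>T$ and the same bound is trivial. The agents therefore need no information about the size of their team or about each other's action sets.

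\paragraph{Continuous Actions Case}
The proofs use only the bound $\nu(G)\ge1/L$, so they apply to measurable action spaces. Let $\mathcal A^i=[0,1]^{d_i}$ and $d=\sum_id_i$, and let $\mu$ be $1$-Lipschitz in the sup norm. Assumption~\ref{ass} holds with $L=\varepsilon^{-d}$ for every $\varepsilon\in(0,1]$. Choosing $\varepsilon=T^{-1/(d+2)}$ and $K=L$ gives regret $\order(M^2\iota^3T^{(d+1)/(d+2)})$. This exponent is optimal even for a central learner \cite{KSU}.

\section{Learning Team MDPs}\label{sec:mdp}

In an MDP, each pair $(h,s)$ has its own copy of $\Shift$. The aspiration is the agent's value estimate $V_h^i(s)$, and the shortfall is her TD error, with the sign chosen so that disappointment is positive. The targets now drift as later values are learned. This does not affect Lemma~\ref{lem:search}, since (R2) is one-sided and concerns only good actions. Two other difficulties are new.

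First, the agents' targets no longer have the same mean, because each contains a private estimate of the next value. We track a bound $D_h(s)$ on the disagreement and add it to the tolerance. This bound is a function of the visited states alone, so every agent computes the same number. It does not grow with the number of actions, because each value estimate averages over all visits to a state.

Second, the noise in a TD error can be of order $H$. A tolerance that covered this noise at every step would lose a factor $\sqrt H$, and empirical variances would be private. We instead use a constant tolerance and compare the estimates with $V_*+\gamma V_*^2$. The convexity of this function supplies slack proportional to the variance. We adapt this device from Lee and Oh \cite{LO}.

Algorithm~\ref{alg:mdp} gives the details. Each agent stores $SH$ of her own actions and $\order(SH\log T)$ numbers, and performs $\order(\log T)$ operations per step.

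\begin{algorithm}[t]
\caption{Aspiration Learning for Team MDPs (agent $i$)}\label{alg:mdp}
\begin{algorithmic}[1]
\State \textbf{define}: the parameters \eqref{eq:par}, $\alpha_n=\frac{H+1}{H+n}$, and $V^i_{H+1}=D_{H+1}=0$.
\State \textbf{initialize}: $V_h^i(s)=2\Gamma$, $D_h(s)=0$, $n_h(s)=0$ and a copy $\Shift_{h,s}$, for all $h\in[H]$ and $s$.
\For{$t=1,\dots,T$}
\For{$h=1,\dots,H$}
\State In the current state $s$, play the action held by $\Shift_{h,s}$.
\State Observe the private reward $r^i$ and the next state $s'$.
\State $n_h(s)\gets n_h(s)+1$ and $n\gets n_h(s)$.
\State $z^i\gets V_h^i(s)-r^i-V_{h+1}^i(s')$.
\State $c\gets2\Gamma\alpha_n+\Lambda\big(\gamma H+D_h(s)+D_{h+1}(s')\big)$.
\State Pass $(z^i,c)$ to $\Shift_{h,s}$.
\State $V_h^i(s)\gets V_h^i(s)-\alpha_n(z^i-2c)$.
\State $D_h(s)\gets(1-\alpha_n)D_h(s)+\alpha_n\big(D_{h+1}(s')+\sqrt{\iota\alpha_n}\big)$.
\EndFor
\EndFor
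\end{algorithmic}
\end{algorithm}

\begin{definition}
Agent $0$ takes no action, observes the mean reward $R_h(s_{t,h},a_{t,h})$, and updates $V^0$ as in Algorithm~\ref{alg:mdp}. For $t\le T+1$, let $V_{t,h}^i$ and $D_{t,h}$ be the tables after $t-1$ episodes. Let $z_{t,h}^i$ and $c_{t,h}$ be the quantities computed at step $h$ of episode $t$.
\end{definition}

Layer $h$ is modified only at step $h$. Hence the actions held at the start of episode $t$ form the joint policy $\pi_t$, and step $h$ reads the tables with indices $(t,h)$ and $(t,h+1)$. The next two lemmas are proved in Appendix~\ref{app:proofs}. The first controls the disagreement.

\begin{lemma}\label{lem:close}
With probability at least $1-MHSTe^{-\iota}$, we have $|V_{t,h}^i(s)-V_{t,h}^0(s)|\le D_{t,h}(s)$ for all $i,t,h,s$. Moreover, $\sum_{t=1}^TD_{t,h}(s_{t,h})\le8\sqrt{H^3ST\iota}$ always holds for all $h$.
\end{lemma}

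The second shows optimism with respect to the best \emph{joint} policy, although the algorithm never takes a maximum over actions. Let $\Delta=2\varepsilon+2H\iota\rho$.

\begin{lemma}\label{lem:opt}
With probability at least $1-6MHSTe^{-\iota}$, we have $V_{t,h}^0(s)\ge V_{*,h}(s)-(H+1-h)\Delta$ for all $t\le T+1$ and all $h,s$.
\end{lemma}

We can now prove the main result.

\begin{theorem}\label{thm:mdp}
Under Assumption~\ref{ass}, if all agents run Algorithm~\ref{alg:mdp}, then with probability at least $1-\delta$,
\[
\Reg(T)=\order\Big(M^2\iota^3H^2\sqrt{S(K+H)T}+\varepsilon HT+\I[L>K]\,M^2\iota^4H^4L\sqrt{ST/K}\Big).
\]
In particular, $K=A$ gives $\Reg(T)=\otil\big(H^2\sqrt{S(A+H)T}\big)$ on every instance.
\end{theorem}

\begin{proof}
Since $\Reg(T)\le HT$ and the last two terms of the bound are of order $\Delta HT$, we may assume $\Delta\le1$. Work on the event of Lemma~\ref{lem:opt}. Define the nonnegative quantities
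\begin{align*}
\Psi_h&=\sum_{t=1}^T\big(V_{t,h}^0(s_{t,h})-V_{*,h}(s_{t,h})+(H+1-h)\Delta\big),\\
\Reg_h&=\sum_{t=1}^T\big(V_{*,h}(s_{t,h})-Q_{*,h}(s_{t,h},a_{t,h})\big),
\end{align*}
and note that $\Psi_{H+1}=0$. We bound $\sum_tz_{t,h}^0$ from both sides. By its definition,
\begin{align*}
\sum_tz_{t,h}^0={}&\Psi_h-\Psi_{h+1}-\Delta T+\Reg_h\\
&+\sum_t\Big(\E_{s'\sim P_h(\cdot|s_{t,h},a_{t,h})}[V_{*,h+1}(s')]-V_{*,h+1}(s_{t,h+1})\Big).
\end{align*}
By Lemma~\ref{lem:mart}(i), except with probability $He^{-\iota}$, the last sum is at least $-H\sqrt{\iota T}$ for all $h$.

For the upper bound, apply Lemma~\ref{lem:alpha}(iii) at each state to the successive values of $V_h^0(s)-V_{*,h}(s)+(H+1-h)\Delta$. They are nonnegative, and the first is at most $2\Gamma+H\le3\Gamma$. Summing over states gives
\[
\sum_t(z_{t,h}^0-2c_{t,h})\le3\Gamma S+\frac{\Psi_h}{H+1}.
\]
Together, the two bounds yield
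\[
\frac H{H+1}\Psi_h+\Reg_h\le\Psi_{h+1}+B,\qquad B=3\Gamma S+2\max_h\sum_tc_{t,h}+\Delta T+H\sqrt{\iota T}.
\]
Multiply by $(1+1/H)^h\in[1,e]$ and sum over $h$. The terms in $\Psi$ telescope, leaving $\sum_h\Reg_h\le eHB$.

By Lemma~\ref{lem:alpha}(ii), Lemma~\ref{lem:close} and \eqref{eq:size},
\[
\sum_tc_{t,h}\le4\Gamma SH\iota+\Lambda\gamma HT+16\Lambda\sqrt{H^3ST\iota}=\order\big(M^2\iota^3H\sqrt{S(K+H)T}\big).
\]
Also $\Delta HT=2\varepsilon HT+4\,\I[L>K]M^2\iota^4H^4L\sqrt{ST/K}$. So $eHB$ satisfies the claimed bound.

By the performance difference lemma \cite{KL}, the regret of episode $t$ is the expectation of $\sum_h\big(V_{*,h}(s_{t,h})-Q_{*,h}(s_{t,h},a_{t,h})\big)$ given the past and $s_{t,1}$. This sum lies in $[0,H^2]$. Lemma~\ref{lem:mart}(i) therefore gives $\Reg(T)\le\sum_h\Reg_h+H^2\sqrt{\iota T}$, except with probability $e^{-\iota}$. The total failure probability is at most $8MHSTe^{-\iota}\le\delta$.
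\end{proof}

Both extensions of Section~\ref{sec:ext} carry over. Agents who know only $S,H,T,\delta$ and their own action sets obtain regret $\otil(H^4A\sqrt{ST})$. The exponent $(d+1)/(d+2)$ holds for continuous actions whenever each $Q_{*,h}(s,\cdot)$ is Lipschitz with a known constant.

\section{Conclusion and Future Directions}

A team can learn its optimal joint policy at the centralized rate in $S$, $A$ and $T$ when its members share no observation but the state. One smooth lose-shift rule replaces the hierarchy, the common reward sample and the signaling protocols of earlier algorithms.

Our bound is not optimal in the horizon. It exceeds the lower bound by a factor $\sqrt{H(1+H/A)}$ up to logarithms, and we do not know whether independent learners must pay this. We also prove no logarithmic gap-dependent bound, and our constants are large. Finally, the analysis needs all agents to use the same parameters. Removing this requirement, and treating discounted problems without resets, are natural next steps.

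\appendix

\section{More Related Work}\label{app:related}

Several lines of work allow hidden actions but have a different goal. V-learning \cite{BJY,JLWY} and independent policy gradient \cite{LOPP} find equilibria, which in a team may be far from optimal. Learners in uninformed Markov games \cite{TWYS,LLZR,LLRZ} compete with a maximin value, which does not reward joint exploration. Multi-player bandits with collisions admit $\sqrt T$ regret without communication \cite{BBS,Gan}, through arguments that use the collision structure. A tradeoff like ours between $K$ and $L$ arises for a single agent who does not know the fraction of optimal arms \cite{ZN}.

We use several known techniques. The step size $\frac{H+1}{H+n}$ is from \cite{JABJ}, and pairing a state-value update with one local learner per state is the design of V-learning. The summation by parts in Theorem~\ref{thm:mdp} is similar to a step in \cite{LLZR}. Bonuses of order $1/n$ and the quadratic correction to $V_*$ come from \cite{LO}. Dyadic blocks are standard in adaptive online learning \cite{DGS}. The insensitivity of \eqref{eq:shift} to small changes in the score is the principle of the exponential mechanism \cite{MT}. Our contribution is to use it to equalize the agents' redraw rates, and to derive optimism for the whole team from the resulting search.

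\section{Omitted Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:search}]
Fix $m\in[T]$. Let $\tau\le T+1$ be the first $n\ge m$ such that step $n$ does not take place or $[m,n]$ is not regular. Every regular interval that starts at $m$ lies in $[m,\tau)$. By a union bound over $m$, it suffices to bound the number of alarms ending in $[m,\tau)$ with failure probability $e^{-\iota}$.

Let $\mathcal F_n$ be the history just before the coins of step $n$, or the whole history if that step never takes place. It determines whether $n<\tau$. Put $q_n=e^{1/(2M)}p_n^0$ and $\bar\nu^i=e^{-1/M}\nu^i$. The logarithm of $x\mapsto\min\{1,e^{\iota(x-2)}\}$ is $\iota$-Lipschitz, and $\iota/\Lambda=1/(2M)$. So for $m\le n<\tau$, (R1) gives
\[
e^{-1/M}q_n\le p_n^i\le q_n\le\frac1{2M}.
\]
Write $\mathbf 1_a$ for the point mass at $a$. Given $\mathcal F_n$, the actions $a_{n+1}^i$ are independent, and as measures
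\begin{equation}\label{eq:minor}
\mathrm{Law}(a_{n+1}^i\mid\mathcal F_n)\ \ge\ (1-q_n)\mathbf 1_{a_n^i}+q_n\bar\nu^i .
\end{equation}

We divide time from $m$ onward into consecutive \emph{attempts}. An attempt that starts at step $n_0$ begins with a \emph{mixing stage}. Set $w_{n_0}=1/(2M)$ and $w_{n+1}=w_n/(1-q_n)$. The stage ends at the first step $n_1$ with $w_{n_1+1}\ge1$. If $a_{n_1+1}\notin G$, the attempt ends there. Otherwise a \emph{holding stage} starts at $n_1+1$. This stage, and the attempt, end at the first step at which some agent redraws. An attempt is \emph{final} if step $\tau$ is reached before it has ended, in which case we stop. Only steps before $\tau$ are counted as belonging to a stage.

\emph{Step 1: few alarms end in each attempt.}
If $n$ is the last step of a mixing stage, then $w_n<1$. This means $\prod_{k=n_0}^{n-1}(1-q_k)>1/(2M)$, so $\sum_{k=n_0}^np_k^0\le\ln(2M)+1/(4M)$.

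A block that ends in a holding stage either contains $n_1$ or lies inside the stage. There are at most $\iota-3$ blocks of the first kind. A block of the second kind has $x^0(I)\le1$ by (R2). Therefore
\begin{equation}\label{eq:hold}
\sum_{n\text{ in the holding stage}}p_n^0\le\frac{\iota-3+2Te^{-\iota}}{2\Lambda}\le\frac1{4M}.
\end{equation}
The sum of $p_n^0$ over an attempt is thus at most $\ln(2M)+1/2\le2M$. Each alarm contributes $1/(2\Lambda)$ to this sum. Hence at most $8M^2\iota$ alarms end in an attempt.

\emph{Step 2: mixing reaches $G$.}
Call a mixing stage \emph{successful} if it is cut off by $\tau$ or ends with $a_{n_1+1}\in G$. Suppose that an attempt is still mixing when $a_n$ has been determined, so that $n\le\tau$ and $w_n<1$. Define the sub-probability measures
\[
\phi_n^i=w_n\mathbf 1_{a_n^i}+(1-w_n)\bar\nu^i,\qquad \phi_n=\textstyle\bigotimes_i\phi_n^i .
\]
We claim that the conditional probability of success at that moment is at least $\phi_n(G)/2$. We use backward induction on $n$, and condition further on $\mathcal F_n$. There are three cases.

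If $\tau=n$, success is certain. This covers the base case $n=T+1$.

If $n<\tau$ and $w_{n+1}\ge1$, then $q_n\ge1-w_n$. The right side of \eqref{eq:minor} is then at least $(1-q_n)\phi_n^i$. By independence, $a_{n+1}\in G$ with probability at least $(1-q_n)^M\phi_n(G)\ge\phi_n(G)/2$.

If $n<\tau$ and $w_{n+1}<1$, then \eqref{eq:minor} and $w_{n+1}(1-q_n)=w_n$ give
\[
\E[\phi_{n+1}^i\mid\mathcal F_n]\ \ge\ w_{n+1}(1-q_n)\mathbf 1_{a_n^i}+(w_{n+1}q_n+1-w_{n+1})\bar\nu^i\ =\ \phi_n^i .
\]
The number $w_{n+1}$ is $\mathcal F_n$-measurable, so the measures $\phi_{n+1}^i$ are conditionally independent. Hence $\E[\phi_{n+1}(G)\mid\mathcal F_n]\ge\phi_n(G)$, and the induction hypothesis proves the claim.

At the start of an attempt, $\phi_{n_0}(G)\ge(1-\frac1{2M})^Me^{-1}\nu(G)\ge1/(2eL)$. So the mixing stage succeeds with conditional probability at least $1/(4eL)$.

\emph{Step 3: holding lasts.}
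At a step $n$ of a holding stage, some agent redraws with conditional probability at most $Mq_n$. The bound \eqref{eq:hold} holds on every sample path. Given the history at the start of the stage, the probability that it ends before $\tau$ is therefore at most $\E[\sum_nMq_n]\le e^{1/2}/4<1/2$.

By Steps 2 and 3, each attempt is final with probability at least $1/(8eL)\ge1/(22L)$, whatever happened before it. The probability of more than $\lceil22L\iota\rceil\le23L\iota$ attempts is thus at most $e^{-\iota}$. Outside this event, Step 1 bounds the number of alarms by $23L\iota\cdot8M^2\iota=184M^2\iota^2L$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:barrier}]
We first show that every interval $J$ of low steps satisfies
\begin{equation}\label{eq:low}
\sum_{k\in J}(z_k^0-2c_k-\rho)\le\Gamma .
\end{equation}
A single low step is not an alarm, because $z_k^0\le v_k\le2H+c_k\le\theta_{\{k\}}+c_k$. Partition $J$ into at most $2\iota$ blocks, and repeatedly split any part that is an alarm into its two halves. Each split uses a different alarm and adds one part. We end with at most $2\iota+184M^2\iota^2L\le200M^2\iota^2L$ parts $I$, none of them an alarm. Hence $z^0(J)\le2c(J)+2\sum_I\theta_I$.

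If $L\le K$, then $\theta_I\le\theta$ gives $2\sum_I\theta_I\le\Gamma$. If $L>K$, the AM--GM inequality and $\theta\gamma=\Lambda\iota$ give
\[
\theta_I\le\Lambda H\sqrt{\iota|I|}\le\frac KL\theta+\frac{\rho|I|}4,
\]
so $2\sum_I\theta_I\le\Gamma+\rho|J|$. This proves \eqref{eq:low}.

We have $v_1=2\Gamma\ge u+\Gamma\alpha_1$, since $u\le2H\le\Gamma$. If step $n$ is not low, then
\begin{equation}\label{eq:notlow}
v_{n+1}\ge(1-\alpha_n)v_n+\alpha_nc_n\ge(1-\alpha_n)u+2\Gamma\alpha_n\ge u+\Gamma\alpha_{n+1}.
\end{equation}
If step $n$ is low, let $[m,n]$ be the longest interval of low steps ending at $n$. Either $m=1$ or \eqref{eq:notlow} applies to step $m-1$, so $v_m\ge u+\Gamma\alpha_m$. By \eqref{eq:low}, the partial sums $Z_j=\sum_{k=m}^j(z_k^0-2c_k-\rho)$ are at most $\Gamma$ for $m\le j\le n$. Summation by parts gives
\[
v_m-v_{n+1}-\rho\sum_{k=m}^n\alpha_k=\sum_{j=m}^{n-1}(\alpha_j-\alpha_{j+1})Z_j+\alpha_nZ_n\le\Gamma\alpha_m .
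\]
Thus $v_{n+1}\ge u-\rho\sum_{k=1}^T\alpha_k$ in this case too.
\end{proof}

In the next two proofs we fix $(h,s)$ and index quantities by the visits to this pair. Visit $k$ occurs in episode $t_k$, with joint action $a_k$, next state $s_k'$ and reward noise $\xi_k^i=r_{t_k,h}^i-R_h(s,a_k)$. When we apply Lemma~\ref{lem:mart}, we condition on the history up to and including the choice of $a_k$ at visit $k$. Terms for visits that never occur are set to zero.

\begin{proof}[Proof of Lemma~\ref{lem:close}]
Let $d_{t,h}^i=V_{t,h}^i-V_{t,h}^0$. Before the first visit, $d^i_{t,h}(s)=D_{t,h}(s)=0$. The tolerances are the same for all agents, so they cancel in $d^i$. With the weights of Lemma~\ref{lem:alpha}, after $n\ge1$ visits we have
\[
d_{t,h}^i(s)=\sum_{k=1}^n\alpha_n^k\big(\xi_k^i+d_{t_k,h+1}^i(s_k')\big),\qquad
D_{t,h}(s)=\sum_{k=1}^n\alpha_n^k\big(\sqrt{\iota\alpha_k}+D_{t_k,h+1}(s_k')\big).
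\]
Lemma~\ref{lem:alpha}(i) gives $\sum_k(\alpha_n^k)^2\le\alpha_n$. By Lemma~\ref{lem:mart}(i), except with probability $MHSTe^{-\iota}$, all $i,h,s,n$ satisfy
\[
\Big|\sum_{k=1}^n\alpha_n^k\xi_k^i\Big|\le\sqrt{\iota\alpha_n}\le\sum_{k=1}^n\alpha_n^k\sqrt{\iota\alpha_k}.
\]
The first claim follows by backward induction on $h$.

For the second, let $\mathcal D_h=\sum_tD_{t,h}(s_{t,h})$. Apply Lemma~\ref{lem:alpha}(iii) to the successive values of $D_h(s)$ and sum over $s$. Lemma~\ref{lem:alpha}(ii) and the Cauchy--Schwarz inequality give
\[
\mathcal D_h-\mathcal D_{h+1}-2\sqrt{2HST\iota}\le\frac{\mathcal D_h}{H+1}.
\]
That is, $\mathcal D_h\le(1+1/H)\big(\mathcal D_{h+1}+2\sqrt{2HST\iota}\big)$. Since $\mathcal D_{H+1}=0$, we get $\mathcal D_h\le2eH\sqrt{2HST\iota}\le8\sqrt{H^3ST\iota}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:opt}]
We prove the stronger bound $V_{t,h}^0\ge U_h$, where
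\[
U_h(s)=V_{*,h}(s)+\gamma V_{*,h}(s)^2-(H+1-h)\Delta .
\]
At visit $k$ to $(h,s)$, let $\bar V_k$ and $\sigma_k^2$ be the conditional mean and variance of $V_{*,h+1}(s_k')$. Let $\bar U_k$ be the conditional mean of $U_{h+1}(s_k')$, and put $\zeta_k=\bar U_k-U_{h+1}(s_k')$. The map $v\mapsto v+\gamma v^2$ is $2$-Lipschitz on $[0,H]$. So $\zeta_k$ has conditional mean zero, variance at most $4\sigma_k^2$, and range of length at most $2H$.

\emph{The good event.}
We work on the event of Lemma~\ref{lem:close}, and require the following for all $(h,s)$:
\begin{enumerate}
\item[(a)] $|\xi^i(I)|\le\sqrt{\iota|I|}$ for all agents $i$ and blocks $I$;
\item[(b)] $\sum_{k\in I}(\zeta_k-\gamma\sigma_k^2)\le\theta_I$ for all blocks $I$;
\item[(c)] the conclusion of Lemma~\ref{lem:search} holds for $\Shift_{h,s}$, with $G=G_h(s)$ and agent $0$ as the reference.
\end{enumerate}
For (a) we use Lemma~\ref{lem:mart}(i). For (b) we use Lemma~\ref{lem:mart}(ii) with $\lambda=\gamma/4$ when $\theta_I=\theta$, and Lemma~\ref{lem:mart}(i) otherwise. These give the bounds $4\iota/\gamma$ and $2H\sqrt{\iota|I|}$, which suffice because $\Lambda\ge8$. The total failure probability is at most $(M+2M+2+1)HSTe^{-\iota}\le6MHSTe^{-\iota}$.

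The rest is a deterministic backward induction on $h$, starting from $V^0_{t,H+1}=U_{H+1}=0$. Assume $V_{t,h+1}^0\ge U_{h+1}$ for all $t$, and fix $s$. Let $v_k$ be the value of $V_h^0(s)$ after $k-1$ visits, and put $u=U_h(s)+2H\iota\rho$. Then $u\le H+\gamma H^2\le2H$. Every update is a convex combination of nonnegative numbers, so $V^0\ge0$ and $z_k^0\le v_k$. We are therefore in the setting of Lemma~\ref{lem:barrier}. We check that every interval of low steps is regular.

\emph{Condition (R1).}
By Lemma~\ref{lem:close}, (a) and \eqref{eq:theta}, every block of visits satisfies
\[
|z^i(I)-z^0(I)|\le\sqrt{\iota|I|}+\sum_{k\in I}\big(D_{t_k,h}(s)+D_{t_k,h+1}(s_k')\big)\le\frac{\theta_I+c(I)}\Lambda .
\]

\emph{Condition (R2).}
Suppose $a_k\in G_h(s)$, and write $R_k=R_h(s,a_k)$. Then $V_{*,h}(s)-R_k-\bar V_k\le\varepsilon$. It follows that $V_{*,h}(s)^2-\bar V_k^2\le2H(1+\varepsilon)$. Using $2\gamma H\le1$, we obtain
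\[
u-R_k-\bar U_k=\big(V_{*,h}(s)-R_k-\bar V_k\big)+\gamma\big(V_{*,h}(s)^2-\bar V_k^2-\sigma_k^2\big)-2\varepsilon\le2\gamma H-\gamma\sigma_k^2 .
\]
If step $k$ is also low, the induction hypothesis gives
\[
z_k^0\le u+2\Gamma\alpha_k-R_k-U_{h+1}(s_k')\le2\Gamma\alpha_k+2\gamma H+\zeta_k-\gamma\sigma_k^2\le c_k+\zeta_k-\gamma\sigma_k^2 .
\]
Summing over a block of such steps and using (b) gives $z^0(I)\le c(I)+\theta_I$, which is (R2).

By (c), every interval of low steps contains at most $184M^2\iota^2L$ alarms. Lemmas~\ref{lem:barrier} and \ref{lem:alpha}(ii) now give $v_k\ge u-2H\iota\rho=U_h(s)$ for all $k$, including the value after the last visit. This completes the induction.
\end{proof}

\section{Auxiliary Lemmas}

\begin{lemma}[Azuma--Hoeffding and Freedman inequalities]\label{lem:mart}
Let $X_1,\dots,X_n$ be adapted to a filtration $(\mathcal H_k)$, with $\E[X_k|\mathcal H_{k-1}]=0$.
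\begin{enumerate}
\item[(i)] Suppose that, given $\mathcal H_{k-1}$, $X_k$ lies in an interval of deterministic length $b_k$. Then $|\sum_kX_k|\le\sqrt{\iota\sum_kb_k^2}$ with probability at least $1-2e^{-2\iota}\ge1-e^{-\iota}$.
\item[(ii)] Suppose that $\lambda>0$ is fixed and $\lambda|X_k|\le1$ for all $k$. Then $\sum_kX_k\le\lambda\sum_k\E[X_k^2|\mathcal H_{k-1}]+\iota/\lambda$ with probability at least $1-e^{-\iota}$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:alpha}
Let $\alpha_n=\frac{H+1}{H+n}$ and $\alpha_n^k=\alpha_k\prod_{j=k+1}^n(1-\alpha_j)$ for $1\le k\le n$.
\begin{enumerate}
\item[(i)] $\sum_{k=1}^n\alpha_n^k=1$ and $\alpha_n^k\le\alpha_n$.
\item[(ii)] $\sum_{n=1}^T\alpha_n\le2H\iota$ and $\sum_{n=1}^N\sqrt{\alpha_n}\le2\sqrt{2HN}$.
\item[(iii)] If $\psi_1,\dots,\psi_{N+1}\ge0$ and $\psi_{n+1}=\psi_n-\alpha_nf_n$, then $\sum_{n=1}^Nf_n\le\psi_1+\frac1{H+1}\sum_{n=1}^N\psi_n$.
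\end{enumerate}
\end{lemma}

\begin{proof}
The weights sum to one because $\alpha_1=1$. They increase in $k$, since $\alpha_n^{k+1}/\alpha_n^k=(H+k)/k$, and $\alpha_n^n=\alpha_n$. This proves (i). Part (ii) follows from $\alpha_n\le2H/n$. For (iii) we may assume $N\ge1$. Then
\[
\sum_{n=1}^Nf_n=\sum_{n=1}^N\frac{\psi_n-\psi_{n+1}}{\alpha_n}=\psi_1+\sum_{n=2}^N\Big(\frac1{\alpha_n}-\frac1{\alpha_{n-1}}\Big)\psi_n-\frac{\psi_{N+1}}{\alpha_N},
\]
and $1/\alpha_n-1/\alpha_{n-1}=1/(H+1)$.
\end{proof}

\end{document}
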